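# On the expressiveness of the linear-time timed μ-calculus and the limits of timed monitorability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amara et al. introduced $T^{lin}$, a linear-time timed μ-calculus, as a common ground for the monitorability of timed logics. They proposed largest monitorable fragments relative to a monitor language $\mathrm{Mon}$, and left open how $T^{lin}$ relates to timed Büchi automata and to their alternating version. We answer both questions. Over time-divergent words, $T^{lin}$ defines exactly the languages of *regenerative* alternating timed parity automata, whose plays return within bounded time to a configuration where every clock is zero or expired. We characterise the monitorable fragments in the same terms.

For alphabets with at least three actions, we then prove three negative results. First, $T^{lin}$ is incomparable with deterministic, nondeterministic and alternating timed Büchi automata. Second, the fragment that is maximal for violation monitoring in $\mathrm{Mon}$ misses a $T^{lin}$ property that a deterministic two-clock timed automaton can monitor. Third, and contrary to a theorem of Amara et al., their complete-monitorable fragment is not maximal even for $\mathrm{Mon}$. No other fragment can take its place: for $\mathrm{Mon}$, and for every larger class of monitors, no recursively enumerable set of complete-monitorable formulae expresses all the complete-monitorable properties of $T^{lin}$.

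## 1 Introduction

In Runtime Verification, a monitor reads an execution event by event and may issue an irrevocable verdict. A property is *violation monitorable* if a sound monitor detects all its violations, and *satisfaction monitorable* dually. It is *complete monitorable* if one sound monitor does both. The *monitorability problem* for a logic asks for syntactic fragments that express exactly its monitorable properties.

For the untimed linear-time μ-calculus, the problem was solved by Aceto et al. [1]. Their answer for complete monitorability does not even depend on the choice of monitors. Amara et al. [4, 5] took the question to dense time. Their logic $T^{lin}$ subsumes MTL and TPTL, and they propose fragments $VT^{lin}$, $ST^{lin}$ and $CT^{lin}$ for the three kinds of monitorability, relative to a monitor language $\mathrm{Mon}$.

Two matters remain unsettled in [5]. The class of languages that $T^{lin}$ defines is unknown, as is its relation to timed automata. Moreover, no claim is made about monitors outside $\mathrm{Mon}$. To see what is at stake, consider two periodic tasks and the requirement

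> "once the first task raises an alarm, no further alarm is raised and the second task never writes."

A precise version of this requirement is expressible in $T^{lin}$, and a deterministic timed automaton with two clocks detects all its violations. We show that no formula of $VT^{lin}$ expresses it.

The cause is that a recursion variable of $T^{lin}$ denotes a set of words, with no dependence on valuations. A recursive call therefore forgets the timestamps recorded inside the fixpoint. We determine the exact effect of this rule.

**Contributions.** All results concern infinite, time-divergent words under the pointwise semantics. The last three assume at least three actions.

- We prove that $T^{lin}$, $VT^{lin}$ and $ST^{lin}$ correspond exactly to regenerative alternating timed automata with parity, safety and co-safety acceptance (Theorem 3.2). The fragment $CT^{lin}$ defines exactly the bounded-horizon languages of arbitrary alternating timed automata (Theorem 4.1).
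- We prove that $T^{lin}$ is incomparable with timed Büchi automata, whether deterministic, nondeterministic or alternating (Theorem 3.9). This and Theorem 3.2 settle the two questions that close [5].
- We refute the theorem of [4] and [5, §5.5] that $CT^{lin}$ is the largest complete-monitorable fragment for $\mathrm{Mon}$ (Corollary 4.4). We then prove that no recursively enumerable fragment is, for $\mathrm{Mon}$ or any larger class of monitors (Theorem 4.5).
- We prove that the maximality of $VT^{lin}$ and $ST^{lin}$, which we do not dispute for $\mathrm{Mon}$, fails for deterministic two-clock monitors. Even alternating timed automata do not cover all the violation-monitorable formulae (Theorem 4.6).

**Outline.** Section 2 fixes the definitions. Section 3 treats expressiveness and Section 4 monitorability. Section 5 discusses related work and Section 6 concludes. Two technical lemmas are proven in Appendix A.

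## 2 Preliminaries

### 2.1 Timed words

Let $\mathrm{Act}$ be a finite, non-empty set of actions. In the separation results it contains three distinct actions $a,b,c$. A *word* is an infinite sequence $\pi=(a_1,t_1)(a_2,t_2)\dots$ of actions with non-decreasing, unbounded timestamps in $\mathbb R_{\ge0}$. We put $t_0=0$.

For $i\ge0$, let $h(i)$ be the least $j>i$ with $t_j\ge t_i+1$. The map $h$ is monotone. The positions $h(0),h^2(0),\dots$ are the *ticks* of $\pi$. A language has *bounded horizon* if, for some $d$, membership is always determined by the prefix that ends at the $d$-th tick.

### 2.2 The logic $T^{lin}$

We recall the logic of [5], writing $x.\phi$ for its $x\ \mathtt{in}\ \phi$. Terms are given by

$$\phi::=\mathsf{tt}\mid\mathsf{ff}\mid X\mid x.\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\langle a\rangle\phi\mid\langle g\rangle\phi\mid\min(X,\phi)\mid\max(X,\phi).$$

A guard $g$ is a Boolean combination of atoms $x\prec n$ and $x-y\prec n$, with $n\in\mathbb N$ and ${\prec}\in\{<,\le\}$. Prefix operators bind tighter than $\wedge$ and $\vee$. Bound variables are renamed apart. We write $\langle\mathrm{Act}\rangle\phi$ for $\bigvee_{e\in\mathrm{Act}}\langle e\rangle\phi$, and $[g]\phi$ for $\langle g\rangle\phi\vee\langle\neg g\rangle\mathsf{tt}$.

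Fix a word, a valuation $v$ of the timestamp variables, and an environment $\rho$ that maps recursion variables to sets of positions. At position $i$:

- $X$ holds iff $i\in\rho(X)$;
- $x.\phi$ holds iff $\phi$ holds under $v[x:=t_i]$;
- $\langle a\rangle\phi$ holds iff $a_i=a$ and $\phi$ holds at $i+1$;
- $\langle g\rangle\phi$ holds iff $v\models g$ and $\phi$ holds at $i$.

Fixpoints are taken over sets of positions, with $v$ fixed. This is the semantics of [5], restricted to the suffixes of one word.

A *formula* is a closed term in which every recursion variable is separated from its binder by an action modality. Its language $L(\phi)$ is the set of words where it holds at position 1. Two formulae are *equivalent* if they have the same language. The logic is closed under complement [5, §3.2].

The fragment $VT^{lin}$ consists of the formulae without $\min$, and $ST^{lin}$ of those without $\max$. Their union is $MT^{lin}$. A term is *constrained* if every bound recursion variable $X$ occurs only as $x.\langle g\rangle X$ or $x.[g]X$, where $g$ has a conjunct $x\prec n$, or a conjunct $x-y\prec n$ with $y$ not bound inside the fixpoint of $X$. The constrained formulae form $CT^{lin}$.

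**Evaluation games.** The *scope* of a subterm $\psi$ is the list of timestamp variables whose binders enclose it. The evaluation game has nodes $(\psi,i,v)$, with $v$ a valuation of that scope. Eve chooses at $\vee$ and Adam at $\wedge$. From a bound variable $X$, the play returns to the binder of $X$ and $v$ is restricted to the scope of that binder. Recursion variables receive priorities that are even for $\max$, odd for $\min$, and larger for outer binders. Eve wins an infinite play iff the largest priority unfolded infinitely often is even.

A fixpoint computed separately for each $v$ is an ordinary fixpoint over pairs $(i,v)$. Hence the usual adequacy theorem applies: a term holds iff Eve wins [7, 9]. By guardedness, no play stays at one position forever.

We also use ordered systems of $\min$ and $\max$ equations. Successive substitution turns them into terms [7], with free timestamp variables acting as parameters. These terms are guarded if the unknowns occur only under action modalities.

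**Lemma 2.1.** *In a constrained term, $\min$ and $\max$ are interchangeable. Every formula of $CT^{lin}$ has bounded horizon.*

*Proof.* Let $K$ bound the constants. We show by induction that each constrained $\psi$ has a number $d$ with the following property. A play that enters $\psi$ at position $i$, with all recorded timestamps at most $t_i$, does not pass position $h^d(i)$ before it ends or meets a free recursion variable of $\psi$.

An action modality adds 1 to $d$. The variable of a fixpoint entered at $i$ is unfolded only at times at most $t_i+K$, hence before position $h^{K+1}(i)$. So a fixpoint adds $K+1$. The other constructs take the maximum over their subterms.

These plays are therefore finite, and priorities are irrelevant. For a formula, they read only the prefix up to $h^d(1)\le h^{d+1}(0)$. ∎

### 2.3 Alternating timed automata

An *alternating timed automaton* (ATA) has a finite set $Q$ of states, each with a priority, an initial state $q_0$, a finite set $C$ of clocks, a constant $K\ge1$, and a transition function $\delta$. The *type* of a clock valuation tells, for each clock, which of $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$ contains its value. For a state $q$, action $a$ and type $\gamma$, the value $\delta(q,a,\gamma)$ is a positive Boolean formula over $Q\times2^C$, possibly *true* or *false*.

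A play starts from the configuration $(q_0,0,\mathbf 0)$. From $(q,i,\nu)$, let $\nu'=\nu+t_{i+1}-t_i$. Eve resolves the disjunctions and Adam the conjunctions of $\delta(q,a_{i+1},\mathrm{type}(\nu'))$. Eve wins at *true* and loses at *false*. An atom $(q',R)$ leads to $(q',i+1,\nu'[R:=0])$. Eve wins an infinite play iff the largest priority seen infinitely often is even. A word is accepted iff she has a winning strategy.

*Safety* automata have only even priorities, *co-safety* automata only odd ones, and *Büchi* automata only 1 and 2. Timed Büchi automata [6] are the Büchi ATA without conjunctions. In a *deterministic* automaton, every value of $\delta$ is an atom or a constant. By König's lemma, when Eve loses from a configuration of a safety automaton, Adam forces *false* within a finite prefix.

### 2.4 Monitors

A *monitor* is any function from finite timed words to $\{\mathsf{yes},\mathsf{no},?\}$. It is *sound* for $L$ if all words extending a $\mathsf{yes}$ prefix are in $L$ and none extending a $\mathsf{no}$ prefix is. It is *violation complete* if every word outside $L$ has a $\mathsf{no}$ prefix, *satisfaction complete* dually, and *complete* if it is both. A deterministic ATA is a monitor, with *true* and *false* as its verdicts.

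A set $F$ of formulae is a *largest complete-monitorable fragment* for a class of monitors if two conditions hold. Every formula of $F$ has a sound and complete monitor in the class, and every formula with such a monitor is equivalent to one in $F$. The other kinds of monitorability are treated alike.

We need only the following about $\mathrm{Mon}$.

**Fact 2.2** ([4], [5, §5.2 and §5.4]). *There is a compiler $\phi\mapsto M_\phi$ from $T^{lin}$ to $\mathrm{Mon}$ that translates $\min$ and $\max$ identically. The monitor $M_\phi$ is sound for $\phi$. It is satisfaction complete if $\phi\in ST^{lin}$, and violation complete if $\phi\in VT^{lin}$.*

**Remark 2.3.** In [5], equivalence and soundness, but not completeness, also range over time-convergent words. Formulae that differ on a divergent word are inequivalent in that sense too. The monitors of Lemma 4.3 and Theorem 4.6(1) are sound in that sense. Our counterexamples to maximality therefore apply to the definitions of [5] as they stand.

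## 3 Expressiveness of $T^{lin}$

**Definition 3.1** (Regenerative automata). A configuration is *fresh* if every clock is 0 or exceeds $K$. An ATA is *regenerative* if there is $N\ge1$ with the following property. Whenever a play has configurations at positions $i<j$ with $t_j-t_i\ge N$, one of its configurations at positions $i+1,\dots,j$ is fresh.

For example, every one-clock ATA is regenerative with $N=K+1$: over such a stretch, its clock is reset or exceeds $K$.

**Theorem 3.2.** *A language is definable in $T^{lin}$ (resp. $VT^{lin}$, $ST^{lin}$) iff it is recognised by a regenerative ATA (resp. a regenerative safety ATA, a regenerative co-safety ATA).*

The two directions are Propositions 3.3 and 3.6.

### 3.1 From $T^{lin}$ to automata

**Proposition 3.3.** *From a formula one can compute an equivalent regenerative ATA. It is a safety automaton for formulae of $VT^{lin}$, and a co-safety automaton for those of $ST^{lin}$.*

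*Proof.* Let the formula have $k$ timestamp variables and constants at most $K$, with $K\ge1$. Take one clock per variable, and a clock $o$ that is never reset. The clock of $x$ is reset when $x$ is bound, and also at every step that ends outside the scope of $x$.

A state holds a subterm and the truth values of the atomic guards over its scope. When $x$ is bound, the atoms involving $x$ are determined by the type. Indeed, $x$ equals the value of $o$, and $x-y$ equals the value of the clock of $y$, taken as 0 if $y$ was bound in the same step.

A transition unfolds the evaluation game until it crosses an action modality. This gives a finite Boolean formula, by guardedness. The target state records the largest priority unfolded on the way, or the least priority of the formula if none was. The automaton thus plays the evaluation game, and has the claimed kind of acceptance.

It remains to prove that it is regenerative. Suppose that none of the configurations at positions $i+1,\dots,j$ is fresh. All delays between positions $i$ and $j$ are then at most $K$, because a longer delay produces a fresh configuration.

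At each position $m$ in this range, list $o$ and the clocks in scope from the outermost inwards. Their values are non-increasing along the list, and all other clocks are 0. Let $d(m)$ be the index of the first clock in the list with value at most $K$. Since the configuration is not fresh, this clock exists and its value is positive.

If the next step left the scope of this clock's variable, every clock would then be 0 or above $K$. So, for $m<j$, the list survives up to index $d(m)$, and $d(m+1)\ge d(m)$. While $d$ is constant, one clock runs within $(0,K]$ without being reset. As $d$ takes at most $k+1$ values, $t_j-t_i\le2K(k+1)$. Hence $N=2K(k+1)+1$ works. ∎

### 3.2 From automata to $T^{lin}$

Between two fresh configurations, an automaton may reset its clocks in any order, whereas a formula can only rebind variables in stack order. We bridge this gap by sorting events according to their fractional parts, following [16].

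Fix $H\ge1$ and a finite set $\mathcal X$ of recursion variables. A *frame* $(\pi,i,z,\rho)$ consists of a word, a position $i\ge1$, a real $z\in[0,t_i]$ and an environment for $\mathcal X$. We also write $z$ for a timestamp variable with this value. The *window* is $W=\{j\ge i\mid t_j<z+H\}$, and the *exit* is the first position $e\ge i$ outside $W$. For $j\in W$, write $t_j-z=\ell_j+f_j$, with *layer* $\ell_j\in\mathbb N$ and $f_j\in[0,1)$.

The *stack* of the frame is the finite word that lists $W$ in increasing lexicographic order of $(f_j,j)$. The letter of $j$ records:

- the action $a_j$, the layer $\ell_j$, and the set $S_j=\{X\in\mathcal X\mid j\in\rho(X)\}$;
- a *zero flag*, set iff $f_j=0$;
- a *tie flag*, set iff $f_{j'}=f_j$ for some $j'>j$ in $W$, that is, iff the next position listed has the same fractional part.

A last letter $(a_e,S_e)$ describes the exit. A property of frames is *regular* if it amounts to membership of the stack in a regular language. It is *monotone* if it is preserved when $\rho$ grows.

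**Lemma 3.4.** *Every regular monotone property of frames is defined, at position $i$, by a constrained guarded term with free variables among $z$ and $\mathcal X$. In this term, $z$ occurs only in atoms $y-z\prec n$.*

The proof, in Appendix A.1, uses the following term, which we also need later. For a guard $g$ implied by $y-z\ge H$, let

$$\mathrm{First}_y(g,\theta)=y.\langle g\rangle\theta\ \vee\ y.\langle\neg g\rangle\min\big(Y,\langle\mathrm{Act}\rangle(y.\langle g\rangle\theta\vee y.\langle y-z<H\wedge\neg g\rangle Y)\big).$$

It evaluates $\theta$ at the first position, from the current one on, whose timestamp $y$ satisfies $g$. It is constrained if $\theta$ is.

Now fix an ATA, a set $Q_s\subseteq Q$ of *stop states*, and $N\ge1$. Put $H=N+K$ and $\mathcal X=\{X_p\mid p\in Q_s\}$. On a frame, the *excursion* from $(q,Z)$, with $Z\subseteq C$, is the following finite game. The automaton starts in state $q$, about to read event $i$. The clocks in $Z$ were last reset at time $z$, and the others already exceed $K$. The constants *true* and *false* end the play as usual. When an event $j$ leads to a state $p$:

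- if $p\in Q_s$, the play ends, and Eve wins iff $j\in\rho(X_p)$;
- if $p\notin Q_s$ and $t_j\ge z+N$, Eve loses;
- otherwise the play continues.

**Lemma 3.5.** *The property "Eve wins the excursion from $(q,Z)$" is regular and monotone.*

The proof is in Appendix A.2. Let $E_{q,Z}$ be the term that Lemma 3.4 gives for this property.

**Proposition 3.6.** *Every regenerative ATA is equivalent to a formula. This formula can be taken in $VT^{lin}$ for a safety automaton, and in $ST^{lin}$ for a co-safety automaton.*

*Proof.* Let $N$ be the bound of Definition 3.1. The type and the reset set of a transition determine whether its target is fresh, and which clocks are then 0. By enriching the states, we may assume the following.

- After position 0, a configuration is fresh iff its state lies in a set $Q_s$.
- Each $p\in Q_s$ determines its set $Z_p$ of zero clocks.
- The priority of $p\in Q_s$ is the largest one met since the previous fresh configuration. The other states have the least priority.

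Every infinite play visits $Q_s$ infinitely often, so winners are unchanged. Clock values above $K$ are indistinguishable, so a fresh configuration is described by its state and position. Consider the system

$$X_p=z.\langle\mathrm{Act}\rangle E_{p,Z_p}\qquad(p\in Q_s).\tag{1}$$

Use $\max$ for even priorities and $\min$ for odd ones, with larger priorities outermost. The right-hand side holds at $i$ iff, from $(p,i)$, Eve can force the excursion to end at *true* or at some $(p',j)$ with $j\in\rho(X_{p'})$.

By the fixpoint description of parity games [7, 9], the solution of (1) is Eve's winning region in the game made of successive excursions. That game differs from the acceptance game only in the clause that makes Eve lose at time $z+N$. By regenerativity, this clause never applies in a play from the initial configuration.

The system is guarded, so its solution is given by formulae $\theta_p$. The first excursion starts at time 0. Take therefore $E_{q_0,C}$, replace each atom $y-z\prec n$ by $y\prec n$, and then substitute $\theta_p$ for $X_p$. The result is equivalent to the automaton.

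For a safety or co-safety automaton, the equations (1) are all of one kind. By Lemma 2.1, the fixpoints inside the terms $E_{q,Z}$ can be given that kind too. ∎

### 3.3 $T^{lin}$ is incomparable with timed Büchi automata

Say that position $r$ is *in phase* with position $p$ if there are positions $p=p_0<\dots<p_m=r$, with $m\ge0$, whose consecutive timestamps differ by 0 or 1. The term

$$\mathrm{Ph}(\theta)=\min\big(X,\ \theta\vee x.\langle\mathrm{Act}\rangle\min(Y,\ y.\langle y-x\in\{0,1\}\rangle X\vee\langle\mathrm{Act}\rangle Y)\big)$$

holds at $p$ iff $\theta$ holds at some position in phase with $p$. A deterministic automaton recognises these positions with one clock. It resets the clock at $p$, and at every later event where the clock reads 0 or 1.

**Example 3.7.** Let $P_1$ be the following property: there is no $a$ in phase with event 1 such that the next event not labelled $c$ is a $b$ in phase with event 2. A deterministic two-clock safety automaton recognises $P_1$. It remembers whether the last event not labelled $c$ was an $a$ in phase with event 1.

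Fix a regenerative ATA with bound $N$. For $0\le i<j<n$ and $w\in\mathrm{Act}^\omega$, let $\pi(i,j,w)$ be the following word. It starts with $(c,i/n)(c,j/n)$, and has one event at each multiple of $1/n$ from time 1 on. The events before time $N+2$ are labelled $c$, and the remaining ones spell $w$.

From time 1 on, a unit interval is a *row*, and the events with fractional part $k/n$ form *column* $k$. Thus column $i$ is in phase with event 1, and column $j$ with event 2.

**Lemma 3.8.** *There is a constant $D$ such that, for each $n$, one can assign to every $w$ a subset $\Pr(w)$ of a fixed set of size at most $Dn$, with the following properties.*

1. *Acceptance of $\pi(i,j,w)$ is determined by $i$, $j$ and $\Pr(w)$.*
2. *For a safety automaton, every $w$ has a finite prefix such that $\Pr(w')\subseteq\Pr(w)$ for all $w'$ that extend it.*

*Proof.* Consider the fresh configurations at times in $[1,N+1]$, each described by its state, zero clocks and position. There are at most $|Q|2^{|C|}(Nn+1)$ of them. Let $\Pr(w)$ be the set of those from which Eve wins. It does not depend on $i$ and $j$.

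As $t_2<1$, every play that lasts until time $N+1$ meets one of these configurations. So Eve wins iff she can force the play to reach *true* before meeting one, or to meet its first one inside $\Pr(w)$. This finite game does not read $w$, which proves (1).

For (2), Adam forces *false* within a finite prefix from each of the finitely many configurations outside $\Pr(w)$. Take the longest of these prefixes. ∎

**Theorem 3.9.**

1. *The property $P_1$ is not definable in $T^{lin}$.*
2. *Some $T^{lin}$ language is recognised by no alternating timed Büchi automaton.*

*Hence $T^{lin}$ is incomparable with deterministic, nondeterministic and alternating timed Büchi automata, and is strictly weaker than ATA with parity acceptance.*

*Proof.* (1) Otherwise Proposition 3.3 gives a regenerative automaton for $P_1$. For a set $G$ of pairs $i<j<n$, let $w_G$ have one row for each $(i,j)\in G$, with $a$ in column $i$, $b$ in column $j$ and $c$ elsewhere. These rows are followed by $c^\omega$.

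Then $\pi(i,j,w_G)\in P_1$ iff $(i,j)\notin G$. So the sets $\Pr(w_G)$ are pairwise distinct, and $\binom n2\le Dn$. This is false for large $n$.

(2) Consider the formula

$$\beta=\max\big(X',\ \mathrm{Ph}(\langle a\rangle\min(Y',(\langle b\rangle\mathsf{tt}\wedge X')\vee\langle c\rangle Y'))\big).$$

Enumerate $\mathbb N^*$ as $s_0,s_1,\dots$, with parents before children, and put $f_k=1-2^{-k}$. For a tree $S\subseteq\mathbb N^*$, let $\pi_S$ have events at the times $m+f_k$ with $k\le m$. If $s_m\in S$ has parent $s_k$, label time $m+f_k$ by $a$ and time $m+f_m$ by $b$. All other labels are $c$.

One unfolding of $X'$ leads from time $k+f_k$ to a time $m+f_m$, where $s_m$ is any child of $s_k$ in $S$. Hence $\pi_S\in L(\beta)$ iff $S$ has an infinite branch. The timestamps of $\pi_S$ are fixed, and its labels depend continuously on $S$.

Over fixed timestamps, a Büchi ATA accepts an analytic set of action sequences. Indeed, by König's lemma, a strategy wins iff it avoids *false* and, for every $m$, there is $m'>m$ such that every consistent play reaching $m'$ sees priority 2 between $m$ and $m'$. This condition is Borel in the strategy and the word.

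The set of well-founded trees is not analytic [12, §27.A]. So no Büchi ATA recognises the complement of $L(\beta)$, which is definable in $T^{lin}$. ∎

**Remark 3.10.** If all fixpoints were reached after $\omega$ iterations, as stated in [5, §3.1], every definable set of action sequences over fixed timestamps would be Borel. So that statement fails for some formulae that mix $\min$ and $\max$. Our arguments do not use it.

## 4 Monitorability of $T^{lin}$

### 4.1 The complete-monitorable fragment

**Theorem 4.1.** *A language is definable in $CT^{lin}$ iff it has bounded horizon and is recognised by an ATA, regenerative or not.*

*Proof.* One direction follows from Lemma 2.1 and Proposition 3.3. For the other, let an ATA recognise a language whose membership is determined at the $d$-th tick, with $d\ge1$. Add a clock and a counter that count ticks, and a clock that measures the delay since the last event.

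At the $d$-th tick, replace each target state by *true* or *false*, according to whether Eve wins from it on a fixed continuation in which all delays equal $K+1$. Every clock exceeds $K$ whenever it is tested on that continuation, so the answer depends on the state alone. The language is unchanged.

Let the stop states be those entered after a delay greater than $K$. Their configurations are fresh, and we record their zero clocks in the state. While delays are at most $K$, consecutive ticks are less than $K+1$ apart. So with $N=d(K+1)$, the clause that makes Eve lose at time $z+N$ never applies.

Every event that leads to a stop state is a tick. In system (1), $X_p$ therefore depends only on unknowns with a larger tick counter, and we replace the others by $\mathsf{ff}$. The system is now acyclic, and plain substitution solves it. The formula built in Proposition 3.6 then contains only constrained fixpoints. ∎

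**Corollary 4.2.** *Every language for which some deterministic timed automaton is a sound and complete monitor is definable in $CT^{lin}$.*

*Proof.* Add a clock that detects ticks. Suppose that prefixes without a verdict contain arbitrarily many ticks. The region graph [6] then has a reachable cycle that contains a tick and no verdict.

Region equivalence is a time-abstract bisimulation, so some infinite sequence of events follows this cycle forever. It has infinitely many ticks, hence diverges, and it receives no verdict. This contradicts completeness. So the horizon is bounded, and Theorem 4.1 applies. ∎

### 4.2 There is no enumerable largest complete-monitorable fragment

The monitors of $\mathrm{Mon}$ can always terminate without having a bounded horizon. We build such monitors from well-founded relations.

A *block* for $u=u_1\dots u_k\in\{a,b\}^*$ at time $z$ is a sequence $(c,z)(u_1,z+f_1)\dots(u_k,z+f_k)$ with *offsets* $0<f_1<\dots<f_k<1$. Call a relation $R$ on $\{a,b\}^*$ *synchronous* if its pairs $(u,u')$ have lengths $k\le k'$ and the words $u_1u'_1\dots u_ku'_k\,\#\,u'_{k+1}\dots u'_{k'}$ form a regular language.

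With $H=2$ and $\mathcal X=\emptyset$, consider the following properties of the window.

- $\mathrm{Init}$: layer 0 is a block for the empty word $\varepsilon$ at time $z$.
- $\mathrm{Stop}$: layer 1 is empty.
- $\mathrm{Step}_R$: layers 0 and 1 are blocks for some $u$ and $u'$ at times $z$ and $z+1$, their first $|u|$ offsets agree, and $(u,u')\in R$.

All three are regular. For $\mathrm{Step}_R$, the stack interleaves the two blocks, and the tie flags test that the offsets agree. By Lemma 3.4 we regard them as constrained terms, written with $\min$ only. Define

$$\phi_R=z.\mathrm{Init}\wedge\min\Big(X,\ z.\big(\mathrm{Stop}\vee(\mathrm{Step}_R\wedge\langle\mathrm{Act}\rangle\mathrm{First}_y(y-z\ge1,X))\big)\Big).$$

An *$R$-path* is a sequence $\varepsilon=u^0,u^1,\dots$ with $(u^m,u^{m+1})\in R$ for each $m$. The *code* of a finite path $u^0,\dots,u^m$ consists of its blocks at times $0,\dots,m$, with offsets $f_k=1-2^{-k}$. For a finite timed word $\sigma$ with last timestamp $t$, put $\mathrm{pad}(\sigma)=\sigma(c,t+1)(c,t+2)\dots$, where $t=0$ if $\sigma$ is empty.

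**Lemma 4.3.** *Let $R$ be synchronous, with no infinite $R$-path.*

1. *The monitor $M_{\phi_R}\in\mathrm{Mon}$ is sound and complete for $\phi_R$.*
2. *If $\sigma$ is the code of a path $u^0,\dots,u^m$, then $\mathrm{pad}(\sigma(c,m+2))\in L(\phi_R)$ and $\mathrm{pad}(\sigma(a,m+1))\notin L(\phi_R)$.*

*Proof.* (1) Let $\phi'_R$ result from replacing every $\min$ by $\max$. By Lemma 2.1, this does not affect the inner fixpoints. If the two outer fixpoints differ at position 1, then $\mathrm{Step}_R$ holds at infinitely many successive blocks. When $\mathrm{Init}$ also holds, these blocks form an infinite $R$-path. Hence $L(\phi_R)=L(\phi'_R)$.

Now $\phi_R\in ST^{lin}$ and $\phi'_R\in VT^{lin}$, and both compile to the same monitor. Fact 2.2 gives soundness and both kinds of completeness.

(2) At the blocks before the last, $\mathrm{Step}_R$ holds and $\mathrm{Stop}$ fails. At the last block, $\mathrm{Stop}$ holds in the first word, while both terms fail in the second. ∎

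**Corollary 4.4.** *$CT^{lin}$ is not a largest complete-monitorable fragment for $\mathrm{Mon}$.*

*Proof.* Let $R$ contain the pairs $(\varepsilon,a^k)$ for $k\ge1$, and $(a^{k+1}b^m,a^kb^{m+1})$ for $k,m\ge0$. This relation describes a countdown from an arbitrary initial value. It is synchronous, and its paths are finite but of unbounded length.

By Lemma 4.3, $\phi_R$ is complete monitorable in $\mathrm{Mon}$, and has undecided prefixes with arbitrarily many ticks. By Lemma 2.1, no formula of $CT^{lin}$ is equivalent to it. ∎

One might hope to repair the fragment by adding countdowns. The next theorem excludes every repair of this kind.

**Theorem 4.5.** *Let $F$ be a recursively enumerable set of formulae, each having a sound and complete monitor, computable or not. Then some formula has a sound and complete monitor in $\mathrm{Mon}$ and is equivalent to no formula of $F$.*

*Consequently, for every class of monitors that contains $\mathrm{Mon}$, there is no recursively enumerable largest complete-monitorable fragment of $T^{lin}$.*

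*Proof.* We attach an ordinal to each complete-monitorable language, and then exceed the ordinals of $F$. We use the usual rank of well-founded trees. A map between such trees that preserves the proper-prefix order shows that the first has rank at most that of the second.

*The rank of a language.* Call a finite timed word $\sigma$ with rational timestamps *undecided* for $L$ if it has finite rational extensions $\sigma'$ and $\sigma''$ with $\mathrm{pad}(\sigma')\in L$ and $\mathrm{pad}(\sigma'')\notin L$. Write $\sigma\sqsubset\tau$ if $\sigma$ is a prefix of $\tau$ and their last timestamps differ by at least 1. Let $\mathcal T(L)$ be the tree of finite $\sqsubset$-chains of undecided words. It depends only on $L$.

If $L$ has a sound and complete monitor, then $\mathcal T(L)$ is well founded. An infinite chain would converge to a divergent word all of whose prefixes have extensions both inside and outside $L$. No sound monitor gives a verdict on that word.

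*Enumerability.* Given $\psi$ and a rational $\sigma$, we can decide whether $\mathrm{pad}(\sigma)\in L(\psi)$. In the automaton of Proposition 3.3, all clock values are multiples of one fixed rational. Identifying the values above $K$, and the positions of the periodic tail, leaves a finite parity game.

So $\mathcal T(L(\psi))$ is recursively enumerable, uniformly in $\psi$. Let $S$ consist of a new root with the trees $\mathcal T(L(\psi))$, for $\psi\in F$, below it. Then $S$ is recursively enumerable and well founded, and its rank exceeds the rank of each of these trees.

*A synchronous relation.* Consider a one-tape Turing machine that stores a node $s$ of $S$, initially the root. In a special *ask* state, an arbitrary string of input symbols is appended to its tape in one step. The machine then checks whether this string encodes a pair $(s',k)$ such that $s'$ is a child of $s$ enumerated within $k$ steps. This check always terminates. If it succeeds, the machine stores $s'$ and asks again. Otherwise it halts.

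Encode each tape cell, together with the state if the head is there, by a word of fixed length over $\{a,b\}$. The tape never shrinks. Let $R$ relate $\varepsilon$ to the initial configuration, and each configuration to its successors. A step changes at most two adjacent cells and may append cells, so $R$ is synchronous.

An infinite $R$-path would ask infinitely often and trace an infinite branch of $S$. So there is none. Map each node of $S$ to the path that reaches it using the least $k$ at every ask. This shows that the tree of $R$-paths has rank at least that of $S$.

*Conclusion.* By Lemma 4.3(1), $\phi_R$ has a sound and complete monitor in $\mathrm{Mon}$. By Lemma 4.3(2), the code of every $R$-path is undecided for $L(\phi_R)$. Extending a path increases its code with respect to $\sqsubset$, since blocks never get shorter.

Mapping a path to the chain of the codes of its prefixes gives $\operatorname{rank}\mathcal T(L(\phi_R))\ge\operatorname{rank}S$. Hence $L(\phi_R)\ne L(\psi)$ for every $\psi\in F$. ∎

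### 4.3 The violation- and satisfaction-monitorable fragments

We now use two further properties.

- $P_2$ is the example of the introduction: after an $a$ in phase with event 1, there is no further $a$, and no $b$ in phase with event 2.
- $P_3$ is a budget constraint. A *grid* is a word made of blocks at times $t_1,t_1+1,\dots$, all with the same offsets. Read each block as a binary fraction $0.u_1\dots u_n$, with $a=0$ and $b=1$. Then $P_3$ is the set of grids whose blocks sum to less than 1.

**Theorem 4.6.** *Both $P_2$ and $P_3$ are definable in $T^{lin}$.*

1. *A deterministic two-clock timed automaton is a sound and violation-complete monitor for $P_2$. No formula of $MT^{lin}$ defines $P_2$.*
2. *An algorithm that stores two blocks and one sum is a sound and violation-complete monitor for $P_3$. No safety ATA, with any number of clocks, recognises $P_3$.*

*The complements give the dual statements for satisfactions.*

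*Proof.* (1) The monitor tracks the two phases as in Example 3.7, and remembers whether an $a$ in phase with event 1 has occurred.

Let $\eta=\min(X,\langle a\rangle\mathsf{tt}\vee\langle\mathrm{Act}\rangle X)$, and let $\bar\eta$ be its complement, which says that no $a$ occurs from now on. The complement of $P_2$ is defined by

$$\mathrm{Ph}(\langle a\rangle\eta)\ \vee\ \big(\mathrm{Ph}(\langle a\rangle\mathsf{tt})\wedge\langle\mathrm{Act}\rangle\mathrm{Ph}(\langle b\rangle\bar\eta)\big).$$

The first disjunct says that an $a$ in phase with event 1 is followed by another $a$. In the second, no $a$ follows the $b$, so the $a$ in phase with event 1 precedes it. Both are violations. Conversely, a violation that falsifies the first disjunct has no $a$ after the offending $b$, so it satisfies the second. The formula and the monitor agree on time-convergent words too, by the same argument.

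The word $(c,0)(c,1)(c,2)\dots$ is in $P_2$, but each of its prefixes has a violating extension. By Fact 2.2, $P_2$ is not definable in $ST^{lin}$.

Suppose it is definable in $VT^{lin}$, and apply Lemma 3.8 to the safety automaton of Proposition 3.3. Order the pairs $i<j<n$ lexicographically. The row of $(i,j)$ has $b$ in column $j$, has $a$ in column $i$ if $j=i+1$, and has $c$ elsewhere.

We build words $w_0=c^\omega,w_1,\dots$, each ending in $c^\omega$. Given $w_k$, take a prefix made of whole rows that contains all its $a$'s and $b$'s and is as long as Lemma 3.8(2) requires. Append the row of the $(k+1)$-th pair $(i,j)$ and then $c^\omega$, and call the result $w_{k+1}$. Then $\Pr(w_{k+1})\subseteq\Pr(w_k)$.

We have $\pi(i,j,w_k)\in P_2$. Indeed, either column $i$ contains no $a$, or it contains only the last $a$, and the $b$'s after it lie in columns $i+1,\dots,j-1$. On the other hand, $\pi(i,j,w_{k+1})\notin P_2$. So each inclusion is strict, and $\binom n2\le Dn$. This is false for large $n$.

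(2) The monitor compares consecutive blocks and adds up their values. On a grid with $n$ offsets all values are multiples of $2^{-n}$, so a total of at least 1 is reached after finitely many blocks. The monitor is therefore violation complete.

Grids are defined by $\max(X,z.(\mathrm{Step}_R\wedge\langle\mathrm{Act}\rangle\mathrm{First}_y(y-z\ge1,X)))$, where $R$ relates all words of equal length. Conjoin the untimed formula saying that $b$ occurs finitely often, which holds throughout $P_3$.

On such a grid we add the blocks backwards, using a digit $\mathrm{dig}(p)$ and a carry $\mathrm{car}(p)$ at each position $p$. Both are 0 if $a_p=c$, or if no $b$ occurs from $p$ on. Otherwise they are the bits determined by

$$2\,\mathrm{car}(p)+\mathrm{dig}(p)=[a_p=b]+\mathrm{dig}(p^+)+\mathrm{car}(p+1),$$

where $p^+$ is the event one time unit after $p$. Guarded terms can move to $p+1$ and to $p^+$, and the recursion is well founded. So a system of four $\min$ equations, one for each value of the pair of bits, defines these bits.

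The digits of a block represent, modulo 1, the sum of that block and all later ones. The total is below 1 iff no $c$ is immediately followed by a position with carry 1. Hence $P_3$ is definable.

Finally, suppose that a safety ATA with $k$ clocks recognises $P_3$. Use grids with $t_1=0$ and $n$ fixed offsets. At the end of the first block, all configurations lie in a fixed set of size at most $|Q|(n+1)^k$. For a sequence $w$ of later blocks, let $\Pr(w)$ be the set of those from which Eve wins. Both conclusions of Lemma 3.8 hold, with the first block in the role of $(i,j)$.

As in (1), build $w_0,\dots,w_{2^n}$ with $\Pr(w_{m+1})\subseteq\Pr(w_m)$, where $w_m$ has $m$ blocks of value $2^{-n}$ and all its other blocks have value 0. A first block of value $1-(m+1)2^{-n}$ is accepted with $w_m$ and rejected with $w_{m+1}$. So the inclusions are strict, and $2^n\le|Q|(n+1)^k$. This is false for large $n$. ∎

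## 5 Related Work

The logic, the fragments and $\mathrm{Mon}$ are due to Amara et al. [4, 5], who build on the untimed theory of Aceto et al. [1]. Grosen et al. [10] study the decidability of a weaker notion of monitorability for timed automata, and do not consider maximal fragments.

The closest predecessor of Theorem 3.2 is the result of Krishna, Madnani and Pandya [14] that one-clock ATA over finite words match MTL extended with regular modalities and fixpoints. Our theorem allows any number of clocks, covers infinite words, and identifies the restriction that recursion in $T^{lin}$ imposes.

Stacking unit intervals comes from Ouaknine, Rabinovich and Worrell [16]. Jenkins et al. [11] proved that emptiness of ATA is decidable over bounded time. Lemma 3.5 is a variant of their analysis, which we prove directly and with recursion variables at the boundary. Lemma 3.4 is what brings the stack back into a future-only logic with forgetful recursion.

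Lasota and Walukiewicz [15] separated deterministic two-clock automata from one-clock ATA over finite words. Theorem 3.9(1) gives a separation on infinite words from a logic that contains both one-clock ATA and TPTL. It uses a standard one-way communication argument, and the coding of trees in Theorem 3.9(2) is of a classical kind [12].

For a μ-calculus with data, Aceto et al. [2] showed that natural fragments miss monitorable properties, and that no decidable fragment captures them all. Theorem 4.5 is in the same spirit. It concerns complete monitorability, holds for arbitrary monitors, and finds its witnesses inside $\mathrm{Mon}$. Obtaining large ordinal ranks from configuration graphs of Turing machines is an idea of Khoussainov and Minnes [13]. Coding configurations in unit intervals goes back to Alur and Dill [6]. The identification of monitorable properties with safety properties and their duals rests on Alpern and Schneider's notion of safety [3].

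## 6 Conclusion

Over time-divergent words, $T^{lin}$ is the logic of regenerative alternating timed automata, and it is incomparable with timed Büchi automata. Its proposed monitorable fragments depend on the monitors in opposite ways. The fragments $VT^{lin}$ and $ST^{lin}$ suffice for $\mathrm{Mon}$, but not for deterministic timed monitors. The fragment $CT^{lin}$ suffices for deterministic timed monitors, but not for $\mathrm{Mon}$. For complete monitorability in $\mathrm{Mon}$ or any larger class, no recursively enumerable largest fragment exists.

We have not determined whether the violation-monitorable formulae of $T^{lin}$ have a recursively enumerable syntax when the monitors are timed automata or arbitrary algorithms. Theorem 4.6 shows only that $VT^{lin}$ is not such a syntax.

## A Proofs about stacks

### A.1 Proof of Lemma 3.4

Let $\mathcal B$ be a nondeterministic finite automaton for the regular language. Say that $\mathcal B$ *can go* from $p$ to $q$ on a word if it has a run from $p$ to $q$ on some word obtained by shrinking the sets $S_j$.

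Shrinking these sets in a stack gives the stack of the same frame under a smaller environment. By monotonicity, it suffices to express that $\mathcal B$ can go from its initial state to a final state on the stack.

**Letters.** For a window letter $\lambda$ with set $S$, let $\mathrm{lab}_\lambda$ be the conjunction of $\bigwedge_{X\in S}X$ with exact tests for the action, the layer and the two flags. The layer and the zero flag are tested by guards on $y-z$, with $y$ the current timestamp. The tie flag is set iff

$$x.\langle\mathrm{Act}\rangle\mathrm{First}_y\big(y-z\ge H\vee y-x\in\{0,\dots,H\},\ \langle y-z<H\rangle\mathsf{tt}\big)$$

holds. Its absence is tested by the same term with $\langle y-z\ge H\rangle\mathsf{tt}$ as the last argument.

**Cells.** A *bound* is a pair $\alpha=(x,m)$ of a timestamp variable and an integer $m\ge-1$. Its value is $|\alpha|=v(x)-z-m$, and will always lie in $[0,1]$. Thus $(z,0)$ has value 0 and $(z,-1)$ has value 1.

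For $\ell\ge m$, write $y\ge\ell+\alpha$ for the guard $y-x\ge\ell-m$, and $y<\ell+\alpha$ for its negation. The first says that $y\ge z+\ell+|\alpha|$.

The *cell* $(\ell,\alpha,\beta)$ is the set of $j\in W$ with $\ell_j\ge\ell$ and $|\alpha|\le f_j<|\beta|$. Its *word* is the corresponding subsequence of the stack.

By downward induction on $\ell$, we define terms $\mathrm{Run}^\ell_{p,q}[\alpha,\beta]$ with the following property.

> (∗) At any position $i'\ge i$ that is not later than any position of the cell $(\ell,\alpha,\beta)$, the term holds iff $\mathcal B$ can go from $p$ to $q$ on the word of that cell.

For $\ell=H$ the cell is empty. We take $\mathsf{tt}$ if $p=q$ and $\mathsf{ff}$ otherwise.

For $\ell<H$, let $i_1<\dots<i_r$ be the positions of the cell in layer $\ell$. They are consecutive in $\pi$, and the stack lists them in this order. A position $j$ of a higher layer satisfies $j>i_k$, so it is listed after $i_k$ iff $f_j\ge f_{i_k}$. If $r>0$, the word of the cell is therefore

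$$w(|\alpha|,f_{i_1})\ \lambda_{i_1}\ w(f_{i_1},f_{i_2})\ \lambda_{i_2}\cdots\lambda_{i_r}\ w(f_{i_r},|\beta|).\tag{2}$$

Here $\lambda_j$ is the letter of $j$, and $w(\cdot,\cdot)$ is the word of the cell of level $\ell+1$ between the given values. If $r=0$, the word is $w(|\alpha|,|\beta|)$.

Take one unknown $U_s$ for each state $s$ of $\mathcal B$, and the least solution of

$$
\begin{aligned}
U_s=x.\bigvee_{s\xrightarrow{\lambda}s'}\Big(\mathrm{lab}_\lambda\wedge\langle\mathrm{Act}\rangle\,y.\big(&\langle y\ge\ell+\beta\rangle\,\mathrm{Run}^{\ell+1}_{s',q}[(x,\ell),\beta]\\
\vee\ &\langle y<\ell+\beta\rangle\bigvee_{s''}(\mathrm{Run}^{\ell+1}_{s',s''}[(x,\ell),(y,\ell)]\wedge y'.\langle y'-z<H\rangle U_{s''})\big)\Big),
\end{aligned}
$$

where $\lambda$ ranges over window letters. The only free timestamp variables of this system are $z$ and those of $\beta$, and they are never rebound. So the recursion needs no timestamp recorded inside it.

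We claim that $U_s$ holds at $i_k$ iff $\mathcal B$ can go from $s$ to $q$ on the suffix of (2) that starts at $\lambda_{i_k}$. This follows by downward induction on $k$. At position $i_k+1$, the guard $y<\ell+\beta$ holds iff $k<r$. The bound $(x,\ell)$ has value $f_{i_k}$, and if $k<r$ then $(y,\ell)$ has value $f_{i_{k+1}}$. Position $i_k+1$ is not later than any position of a higher layer, so (∗) applies at level $\ell+1$.

Now define

$$
\begin{aligned}
\mathrm{Run}^\ell_{p,q}[\alpha,\beta]=\mathrm{First}_y\Big(y\ge\ell+\alpha,\ \ &\langle y\ge\ell+\beta\rangle\,\mathrm{Run}^{\ell+1}_{p,q}[\alpha,\beta]\\
\vee\ &\langle y<\ell+\beta\rangle\bigvee_s(\mathrm{Run}^{\ell+1}_{p,s}[\alpha,(y,\ell)]\wedge U_s)\Big).
\end{aligned}
$$

The position that $\mathrm{First}$ finds is still not later than any position of the cell. If $r>0$, it is $i_1$ and the second disjunct applies. If $r=0$, the first disjunct applies. This proves (∗).

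**The term.** Let $p_0$ be the initial state of $\mathcal B$. Take the disjunction, over all transitions from a state $q$ to a final state on an exit letter $(a,S)$, of

$$\mathrm{Run}^0_{p_0,q}[(z,0),(z,-1)]\ \wedge\ \mathrm{First}_y\Big(y-z\ge H,\ \langle a\rangle\mathsf{tt}\wedge\bigwedge_{X\in S}X\Big).$$

Every recursive call lies under an action modality and directly behind a guard with a conjunct of the form $y-z<H$. Solving the systems by substitution preserves both facts. The variable $z$ is never bound, and occurs only in atoms of the form $y-z\prec n$. ∎

### A.2 Proof of Lemma 3.5

Monotonicity is immediate. For regularity, we process the layers from the last to the first.

A *marking of level $\ell$* gives each clock its last reset. This is either the time $z$, or "expired", or a position of $W$ in a layer below $\min(\ell,N)$. Its *shape* replaces each position by its layer, so there are finitely many shapes. In the *marked stack*, each letter also lists the clocks whose last reset is at its position. Since an excursion continues only after events in layers below $N$, these markings cover all its situations.

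For each $\ell\le H$, state $p$ and shape $\kappa$, we construct a regular language $G(\ell,p,\kappa)$. It contains a marked stack of shape $\kappa$ iff Eve wins the rest of the excursion from $p$, when the next event is the first position $j\ge i$ with $t_j\ge z+\ell$. The case $\ell=0$ is the lemma.

For $\ell=H$, the next event is the exit. Its timestamp is at least $z+N+K$, and every reset happened before time $z+N$. So all clocks exceed $K$. The excursion ends at this event, and its winner depends only on $p$ and the last letter of the stack.

For $\ell<H$, we describe an alternating finite automaton that reads the marked stack from left to right. The letters of layer $\ell$ appear in their temporal order. On each of them, the automaton plays one step of the excursion, stopping if the excursion ends, and annotates the letter with the clocks just reset. On the other letters the players do not move. Two things must be checked.

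*The clock types are available.* Let $j$ be the current position, in layer $\ell$. Suppose that a clock was last reset at a position $j'<j$ of layer $\ell'$, which is known from $\kappa$ or equals $\ell$. Its value is $\ell-\ell'+f_j-f_{j'}$, so its type is determined by the sign of $f_j-f_{j'}$.

We have $f_{j'}\le f_j$ iff the letter of $j'$ has already been read. Equality holds iff, in addition, every letter from that of $j'$ up to, but excluding, that of $j$ carries a tie flag. A clock reset at $z$ has value $\ell+f_j$, whose type is given by the zero flag. An expired clock exceeds $K$. A finite control keeps all this information.

*The continuation is regular.* Suppose that the excursion is still running at the end of the stack, in state $p'$. The new marking keeps, for each clock, its last annotation if there is one, and its old mark otherwise. Let $\kappa'$ be its shape. Eve should win iff the stack with the new marking lies in $G(\ell+1,p',\kappa')$.

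The new marking is MSO-definable in the annotated word. So for each $(p',\kappa')$, this condition on annotated words is regular. We run deterministic automata for these finitely many conditions alongside the simulation, on the annotated word as it is produced. They give neither player any additional move.

The resulting alternating finite automaton has the same winner as the excursion. Its language is regular [8], and we take it as $G(\ell,p,\kappa)$. ∎
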